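\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\EE{{\mathbb E}}
\newcommand\RR{{\mathbb R}}
\newcommand\PP{{\mathbb P}}
\newcommand\mm{{\mathsf m}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Minor processes with arbitrary drifts]{Minor processes with arbitrary drifts and perfect matchings on rail yard graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the edge weights of a rail yard graph are close to each other, the scaling limits of its perfect matchings near an empty right boundary are Gibbs measures on real interlacing arrays, with a drift $a_k$ attached to the $k$th row. For constant drifts the extreme Gibbs measures were found by Pickrell and by Olshanski and Vershik. We treat arbitrary real drifts. If $\sum(1+a_k^2)^{-1}$ diverges, the extreme measures are exponential tilts of the classical ones. If it converges, a non-constant extreme measure is determined by the limit of its centered rows together with zero, one or two real numbers. There is one number for each sign of the drifts along which $\sum 1/|a_k|$ diverges. We find which values of these invariants occur, except for one endpoint case when there are two numbers. The proof uses a deterministic flow which removes a drift from the Harish-Chandra--Itzykson--Zuber integral with an error that is uniform in the dimension and in the spectrum.
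\end{abstract}
\maketitle

\section{Introduction}

The eigenvalues of the top-left corners of an infinite Hermitian matrix form an \emph{array} $(y^1,y^2,\ldots)$, where $y^k=(y^k_1\geq\cdots\geq y^k_k)$ and $y^{k+1}_j\geq y^k_j\geq y^{k+1}_{j+1}$. For the Gaussian Unitary Ensemble (GUE) this array is the GUE minor process. Write $|y^k|$ for the sum of the entries of the row $y^k$, and $d_k=|y^k|-|y^{k-1}|$ for the $k$th diagonal entry.

The GUE minor process describes random perfect matchings near a turning point \cite{JN,OR,GP,AG}. Non-uniform weights can split the turning point or mark its particles \cite{Mk,BB}. On the rail yard graphs of \cite{BBCCR}, Li \cite{Li24} obtained several independent GUE minor processes, for piecewise boundary conditions and finitely many exponentially separated weights. This leads one to ask which processes can appear when the left boundary is arbitrary and infinitely many weights are close enough to interact.

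Such limits have the following property. Let $a=(a_1,a_2,\ldots)$ be real numbers, called \emph{drifts}. A law on arrays is \emph{Gibbs} if, for every $N$ and given $y^N,y^{N+1},\ldots$, the lower rows have density proportional to $\exp\sum_{k\leq N}a_kd_k$ on the set where they interlace. Ties are discussed in Section \ref{s2}. Adding a constant to all drifts changes nothing, so \emph{we always take $a_1=0$}. The point mass at an array whose entries are all equal is Gibbs, and we call it \emph{constant}. Every Gibbs measure is a unique mixture of extreme ones, so the problem is to find these.

For $a\equiv0$ the answer is the theorem of Pickrell \cite{Pi} and Olshanski--Vershik \cite{OV}; see \cite{AN} for general $\beta$. Gibbs measures with drifts were defined by Petrov and Tikhonov \cite{PT}, who observed that an arithmetic progression reduces to the constant case. The basic example is the minor process of $\mathrm{GUE}+\diag(a)$ \cite{AMW,FF}. A $\beta$-version at fixed depth is studied in \cite{PX}. For integer arrays with geometric weights, Gorin \cite{Go} and Cuenca--Gorin \cite{CG} showed that the extreme measures are labelled by the limits of the rows.

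Our first result covers slowly growing drifts. Let $\mathcal F(a)$ be the set of functions
\begin{equation}\label{F}
F(z)=e^{\gamma_1z+\gamma_2z^2/2}\prod_j\frac{e^{-\alpha_jz}}{1-\alpha_jz},\qquad \gamma_1,\alpha_j\in\RR,\quad\gamma_2\geq0,\quad\sum_j\alpha_j^2<\infty,
\end{equation}
such that $\alpha_ja_k<1$ for all $j$ and $k$.

\begin{theorem}\label{t1}
For every $F\in\mathcal F(a)$ there is a unique Gibbs measure $\PP_F$ under which the $d_k$ are independent and $\EE e^{td_k}=F(a_k+t)/F(a_k)$ for small $t$. If $\sum(1+a_k^2)^{-1}=\infty$, these are exactly the extreme Gibbs measures.
\end{theorem}

The main result concerns the remaining case $\sum(1+a_k^2)^{-1}<\infty$, and needs some notation. The negative side is \emph{heavy} if $\sum_{a_k<0}1/|a_k|=\infty$, and \emph{light} otherwise. The same terms apply to the positive side. Put
\[
p_N=\#\{k\leq N:a_k>0\},\qquad q_N=N-p_N,\qquad h_N=\sum_{k\leq N,\ a_k\neq0}\frac1{a_k}.
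\]
We label the entries of the $N$th row, in decreasing order, by $J_N=\{1-p_N,\ldots,q_N\}$, and set $J=\bigcup J_N$. The \emph{centered row} is $\eta^N_j=y^N_j+h_N$.

Let $\PP^N_\eta$ be the law of the first $N$ rows given $\eta^N=\eta$, and let $m^N_i(\eta)$ be the mean of $d_i$ under it. Let $\ell$ be the first index with $a_\ell\neq0$, and put $s^N=(m^N_\ell-m^N_1)/a_\ell$. These functions are explicit. For example, $m_1^N(\eta)=\partial_{a_1}\log|\det[e^{a_i\eta_j}]|$ when there are no ties. At rows with entries $-\infty$ we define $m_1^N$ as a monotone limit.

A \emph{truncation} of a row $\nu$, which may have infinite entries, is a real row $((\nu_j\vee c)\wedge c')_j$ with $-\infty\leq c\leq c'\leq\infty$.

\begin{theorem}\label{t2}
Assume $\sum(1+a_k^2)^{-1}<\infty$.
\begin{enumerate}
\item Every weak limit of measures $\PP^N_{\eta(N)}$, $N\to\infty$, is extreme. Let $\PP$ be extreme and not constant. Then $\eta^N$ converges almost surely, entry by entry, to a deterministic non-increasing $\nu\in[-\infty,\infty]^J$. Moreover $\Cov(d_1,d_\ell)<0$, and
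\[
m=\EE d_1\in\RR,\qquad s=(\EE d_\ell-\EE d_1)/a_\ell\in(0,\infty).
\]
The triple $(\nu,m,s)$ determines $\PP$. We have $\PP^N_{\eta(N)}\to\PP$ if and only if $m_i^N(\eta(N))$ is bounded for each $i$ and $\bigl(\eta(N),m_1^N(\eta(N)),s^N(\eta(N))\bigr)\to(\nu,m,s)$.
\item If both sides are light, $\nu$ alone determines $\PP$. The sequences that occur are exactly the non-constant, non-increasing real sequences.
\item If only the negative side is heavy, $(\nu,m)$ determines $\PP$. For non-increasing $\nu\in[-\infty,\infty)^J$ the limit
\[
m_*(\nu)=\lim_{n\to\infty}m_1^n(\nu|_{J_n})\in[-\infty,\infty]
\]
exists. The pairs that occur are exactly those with $\nu$ of this kind, $\nu\not\equiv-\infty$, and $m_*(\nu)\leq m<\infty$, where $m>m_*(\nu)$ is required if some $\nu_j=-\infty$. The case where only the positive side is heavy is the mirror image.
\item If both sides are heavy, then for non-increasing $\nu\in[-\infty,\infty]^J$ and $m\in\RR$ the limit
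\[
g(\nu,m)=\lim_{n\to\infty}\sup\{s^n(\zeta):\zeta\text{ is a truncation of }\nu|_{J_n},\ m_1^n(\zeta)=m\}\in[0,\infty]
\]
exists. The triple $(\nu,m,s)$ occurs if $0<s<g(\nu,m)$, and does not occur if $s>g(\nu,m)$. If $\nu$ is real, it also occurs for $s=g(\nu,m)>0$.
\end{enumerate}
\end{theorem}

We do not decide whether the endpoint $s=g(\nu,m)$ occurs in (4) when $\nu$ has infinite entries. The two theorems show in particular that the minor process of $\mathrm{GUE}+\diag(a)$, which is $\PP_F$ with $F=e^{z^2/2}$, is extreme if and only if $\sum(1+a_k^2)^{-1}=\infty$.

\begin{example}
For $a_k=-(k-1)^\theta$ with $\theta>0$ there are three regimes: Theorem \ref{t1} for $\theta\leq\frac12$, Theorem \ref{t2}(3) for $\frac12<\theta\leq1$, and Theorem \ref{t2}(2) for $\theta>1$. At $\theta=1$ the array $(e^{y^k_j})$ is Gibbs with zero drifts. Then (3) recovers the positive definite part of the Olshanski--Vershik list: the $\alpha_j$ are proportional to $e^{\nu_j}$, and $m$ encodes the scalar summand.
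\end{example}

For perfect matchings we obtain the following. The model is recalled in Section \ref{ryg}. Columns are numbered from the right, and $\lambda^k$ is the partition to the left of column $k$.

\begin{theorem}\label{t3}
Consider rail yard graphs indexed by $N$, with no column of type $(\mathrm R,-)$, empty right boundary and arbitrary deterministic left boundary. Let $\sigma_N\to\infty$. Suppose that for each $k$ the $k$th column has type $(\mathrm L,-)$ for large $N$, and that its weight satisfies $\sigma_N\log(x_k/x_1)\to a_k\in\RR$. Let $\PP$ be a subsequential limit in law of the arrays $(\lambda^k_j-c_N)/\sigma_N$, for some constants $c_N$.

Then $\PP$ is Gibbs. If $\sum(1+a_k^2)^{-1}=\infty$, then $\PP=\PP_F$ for a single $F$, so that the law of the one particle $y^1$ determines $\PP$. Conversely, for any drifts, every extreme Gibbs measure is such a limit.
\end{theorem}

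These results differ from earlier work in the following ways.
\begin{itemize}
\item The classifications in \cite{OV,Go,CG} rest on formulas that are special to constant or geometric parameters. We use inequalities that hold for all drifts and all rows.
\item Unlike in \cite{Go,CG}, the limit of the rows need not be a complete invariant. Particles that escape along a heavy side still act on the first rows, and all of them together contribute exactly one real parameter.
\item In \cite{Li18,Li24} a Schur function is split into blocks by separating its variables. Splitting off a drift $b$ in this way costs an error of order $1/|b|$, which is not summable on a heavy side. We show that raising the lowest particles at the same time reduces the error to $O(b^{-2})$ (Proposition \ref{flow}).
\end{itemize}

Section \ref{s2} collects known facts, and Section \ref{s3} proves the basic inequalities. Theorem \ref{t1} is proved in Section \ref{s4}. Section \ref{s5} constructs the flow, Section \ref{s6} finds the limit of the centered rows, and Section \ref{s7} completes the proof of Theorem \ref{t2}. Theorem \ref{t3} is proved in Section \ref{s8}. Appendix \ref{sA} contains three determinant identities.

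\section{Background}\label{s2}

In this section, we fix notation and state the known results that we use.

\subsection{The HCIZ integral and Gibbs measures}
Let $A=\{a_1,\ldots,a_N\}$ and $y=\{y_1,\ldots,y_N\}$ be multisets of reals. We write $A+u$ and $A-u$ for the result of adding and removing one copy of $u$, and likewise for $y$. With $\Delta$ the Vandermonde product, the Harish-Chandra--Itzykson--Zuber formula reads
\[
I(A;y):=\frac{\det[e^{a_iy_j}]}{\Delta(A)\Delta(y)}=\frac1{1!\cdots(N-1)!}\int_{U(N)}e^{\operatorname{Tr}(\diag(A)V\diag(y)V^*)}\,dV .
\]
So $I$ is positive and smooth, and it is symmetric and log-convex in $A$.

Let $\PP_{A,y}$ be the law of the array of $V\diag(y)V^*$, where $V$ has density proportional to the integrand. It is continuous in $(A,y)$. If $y$ has distinct entries, it has density proportional to $\exp\sum a_kd_k$ on the interlacing arrays with top row $y$ \cite{Ba}. We use $\PP_{A_N,y^N}$, with $A_N=(a_1,\ldots,a_N)$, as the conditional law in the definition of a Gibbs measure. We have
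\begin{equation}\label{lap}
\EE_{A,y}\exp\sum_k(u_k-a_k)d_k=I(u_1,\ldots,u_N;y)/I(A;y).
\end{equation}
Hence permuting the drifts permutes the $d_k$ in law. Also, for any Gibbs measure, $e^{-\sum a_kd_k}$ times the law of $(d_1,\ldots,d_n)$ is a symmetric measure. The map $(A,y)\mapsto(-A,-y)$ will be called \emph{reflection}.

Convergence of laws on arrays means weak convergence of each finite set of rows, and $N$ may run along a subsequence. By continuity, limits of $\PP_{A_N,y(N)}$ are Gibbs. By general theory \cite{Dy,OV}, every Gibbs measure $\PP$ is a unique mixture of extreme ones. Moreover $\PP_{A_N,y^N}$ converges $\PP$-almost surely to a random extreme measure, whose average is $\PP$.

\begin{lemma}[\cite{Pi,OV}]\label{ov}
A unitarily invariant law on infinite Hermitian matrices with i.i.d.\ diagonal entries of law $\mu$ exists if and only if the Laplace transform of $\mu$ has the form \eqref{F}. This transform is finite at $z\in\RR$ if and only if $\alpha_jz<1$ for all $j$.
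\end{lemma}

\begin{lemma}\label{diag}
Fix $n$. A mixture of the laws $\PP_{A_n,y}$ is determined by the law of $d=(d_1,\ldots,d_n)$. A family of such mixtures is tight if the laws of $d$ are tight.
\end{lemma}

\begin{proof}
Let $\bar a$ be the average of $A_n$. Symmetry and log-convexity give $I(\bar a,\ldots,\bar a;y)\leq I(A_n;y)$. So reweighting the mixture by $\exp\sum(\bar a-a_k)d_k$ gives the array of a finite unitarily invariant measure on Hermitian matrices. The Fourier transform of such a measure is determined by its values at diagonal matrices. This proves the first claim.

The same inequality gives $\PP_{A_n,y}(\|d\|\leq K)\leq e^{CK}\PP_{0,y}(\|d\|\leq K)$. The right side tends to $0$ as $\|y\|\to\infty$, by scaling and compactness, since $\PP_{0,y}(d=0)=0$ for $y\neq0$. This proves the second claim.
\end{proof}

\subsection{Monotonicity and log-concavity}
The next lemma is the continuous form of the FKG and Holley inequalities.

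\begin{lemma}[\cite{KR}]\label{fkg}
Consider a probability density on $\RR^n$ proportional to the exponential of a linear function, on a set given by constraints $x_i\leq x_j$ and $l_i\leq x_i\leq r_i$. This law is associated, that is, increasing functions are non-negatively correlated. It increases stochastically when the bounds $l_i,r_i$ are raised.
\end{lemma}

So $\PP_{A,y}$ is associated and stochastically increasing in $y$. This extends to rows with ties by continuity.

By Pr\'ekopa's theorem \cite{Pr}, each $d_k$ has a log-concave law under $\PP_{A,y}$, where point masses are allowed. We use the following standard fact.
\begin{itemize}
\item[(LC)] If a log-concave law $\mu$ on $\RR$ has $\mu([-K,K])\geq c>0$, then $\int e^{\delta|x|}d\mu\leq C$, with $\delta>0$ and $C$ depending only on $c$ and $K$.
\end{itemize}
Consequently, if $\PP_{A_N,y(N)}$ converges, then so do the moments of $(d_1,\ldots,d_n)$, and its Laplace transform converges uniformly in a complex neighborhood of $0$.

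\subsection{Rail yard graphs}\label{ryg}
We use the encoding of \cite{BBCCR}. The graph has columns $1,\ldots,T$, numbered from the right, and column $k$ has a type and a weight $x_k>0$. A perfect matching with empty right boundary and left boundary $\lambda$ is a sequence of partitions $\emptyset=\lambda^0,\lambda^1,\ldots,\lambda^T=\lambda$ subject to the following rules.
\begin{itemize}
\item For type $(\mathrm L,-)$, $\lambda^k/\lambda^{k-1}$ is a horizontal strip.
\item For type $(\mathrm L,+)$, $\lambda^{k-1}/\lambda^k$ is a horizontal strip.
\item For types $(\mathrm R,\pm)$, the strips are vertical instead.
\end{itemize}
Each box of the $k$th strip has weight $x_k$. We assume that the partition function $Z$ is positive and finite. If type $(\mathrm R,-)$ is absent, as in \cite{Li24}, then by \cite[Corollary 2.5]{Li21}
\begin{equation}\label{Z}
Z=s_\lambda\bigl(x_k:k\text{ has type }(\mathrm L,-)\bigr)\prod z_{ik}.
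\end{equation}
The product is over $i>k$ with $i$ of sign $+$ and $k$ of sign $-$. Here $z_{ik}=(1-x_ix_k)^{-1}$ if $i$ has type $(\mathrm L,+)$, and $z_{ik}=1+x_ix_k$ otherwise.

\section{Inequalities for the Diagonal Entries}\label{s3}

In this section, we bound the response of a diagonal entry to the other drifts and to the top row. For $u\in A$ let $\mm_u(A;y)=\partial_u\log I(A;y)$, the derivative in one copy of $u$. By \eqref{lap} it is the mean of the diagonal entry with drift $u$. Put
\[
M_{u,j}=\partial_{y_j}\mm_u,\qquad R_{uv}=\frac{I(A+u-v;y)\,I(A-u+v;y)}{I(A;y)^2}\quad(v\in A-u).
\]
We write $M_u^-$ and $M_u^+$ for $M_{u,j}$ at the lowest entry $y_{\min}$ and at the highest entry $y_{\max}$.

\begin{lemma}\label{ineq}
Let $u\in A$ and $v\in A-u$.
\begin{enumerate}
\item $M_{u,j}>0$, $\sum_jM_{u,j}=1$, $y_{\min}\leq\mm_u\leq y_{\max}$, and $\sum_{u\in A}\mm_u=|y|$.
\item The covariance of the diagonal entries with drifts $u$ and $v$ is $\partial_v\mm_u\leq0$. For $u\neq v$ it equals $-(1-R_{uv})/(u-v)^2$. In particular $0<R_{uv}\leq1$.
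\item $\mm_u(A;y)\uparrow\mm_u(A-v;y-y_{\min})$ as $v\downarrow-\infty$, and $\mm_u(A;y)\downarrow\mm_u(A-v;y-y_{\max})$ as $v\uparrow\infty$. The distance to the first limit is at most $1/(u-v)$ if $v<u$. The distance to the second is at most $1/(v-u)$ if $v>u$.
\item If $v<u$, then $M_u^-\leq R_{uv}M_v^-$ and $M_v^+\leq R_{uv}M_u^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Positivity is \eqref{A1}. The other claims follow from translation invariance and from the meaning of $\mm_u$.

(2) Put $u$ first and $v$ last. Then $d_1=y^1$ and $-d_N=|y^{N-1}|-|y|$ are increasing functions, so Lemma \ref{fkg} gives the sign. The formula is \eqref{A2}.

(3) With $v$ last, $\mm_u(A;y)=\EE\,\mm_u(A-v;y^{N-1})$. As $v\to-\infty$, the row $y^{N-1}$ concentrates at the point where its sum is largest, which is $y-y_{\min}$. Now integrate $0\leq-\partial_v\mm_u\leq(u-v)^{-2}$. The other limit follows by reflection.

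(4) Let $B=A-u-v$. By \eqref{A1} and then (3),
\begin{align*}
\log\frac{M_v^-}{M_u^-}&=\int_v^u\bigl[\mm_z(B+z;y-y_{\min})-\mm_z(A+z;y+y_{\min})\bigr]dz\\
&\geq\int_v^u\bigl[\mm_z(B+v+z;y)-\mm_z(B+u+z;y)\bigr]dz=-\log R_{uv}.
\end{align*}
Reflection gives the second inequality.
\end{proof}

\begin{lemma}\label{order}
Suppose that two laws of a row $y^k$ are stochastically ordered and give the same finite mean to $\mm_{a_1}(A_k;y^k)$. Then they are equal.
\end{lemma}

\begin{proof}
Take a monotone coupling, and use that $\mm_{a_1}$ is strictly increasing in each entry.
\end{proof}

\section{Factorization}\label{s4}

In this section, we prove Theorem \ref{t1}.

\begin{proposition}\label{indep}
If $\sum(1+a_k^2)^{-1}=\infty$ and $\PP_{A_N,y(N)}\to\PP$, then the $d_k$ are independent under $\PP$.
\end{proposition}

\begin{proof}
Fix $k,l$ with $a_k\neq a_l$. We first show that $R_{a_ka_l}\to1$, using only that $d_k$ and $d_l$ are tight. Put $F_i(z)=I(A_N-a_i+z;y(N))/I(A_N;y(N))$. Then $F_k(a_l)F_l(a_k)=R_{a_ka_l}\leq1$. Both factors are bounded below by tightness, so both are bounded above. By (LC), applied to the tilted laws, $(\log F_k)''$ and $(\log F_l)''$ are bounded on the segment between $a_k$ and $a_l$, uniformly in $N$.

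For $i\neq k$ define
\[
T_{ki}(z)=\frac{\mm_{a_i}(A_N;y(N))-\mm_{a_i}(A_N-a_k+z;y(N))}{z-a_k},
\]
extended continuously to $z=a_k$. It is non-negative by Lemma \ref{ineq}(2). Since the means add up to $|y(N)|$, and by \eqref{A3},
\begin{gather*}
\sum_{i\neq k}T_{ki}(z)=\frac{(\log F_k)'(z)-(\log F_k)'(a_k)}{z-a_k},\\
1-\frac{F_k(a_i)F_i(z)}{F_k(z)}=(a_i-a_k)(a_i-z)T_{ki}(z).
\end{gather*}
Let $t_i$ be the sum of $T_{ki}(z)+T_{li}(z)$ over $z\in\{a_k,a_l\}$. The first identity shows that $\sum_{i\leq N,\,i\neq k,l}t_i$ is bounded. By the divergence assumption there are indices $i=i(N)$ with $(1+a_i^2)t_i\to0$. The second identity then gives
\[
F_i(a_l)/F_i(a_k)\sim F_k(a_l),\qquad F_i(a_k)/F_i(a_l)\sim F_l(a_k).
\]
Multiplying these, we get $R_{a_ka_l}\to1$.

Now let $S(u)=\EE\exp\sum_{k\leq n}(u_k-a_k)d_k$ under $\PP$. Take $u$ close to $(a_1,\ldots,a_n)$, with distinct entries. For the drifts $(u,a_{n+1},\ldots)$ and the same top rows, $d_1,\ldots,d_n$ are still tight. The argument above and Lemma \ref{ineq}(2) give $\partial_k\partial_l\log S(u)=0$ for $k\neq l$. By continuity this holds in a full neighborhood, so $S$ factorizes.
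\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $F\in\mathcal F(a)$ be the Laplace transform of $\mu_F$. Take the array of the matrix in Lemma \ref{ov}, and reweight its first $n$ rows by $\prod_{k\leq n}e^{a_kd_k}/F(a_k)$. By Lemma \ref{diag} these laws are consistent in $n$. They define $\PP_F$, which is unique by the same lemma.

Assume that the series diverges, and let $\PP$ be extreme. It is a limit of laws $\PP_{A_N,y(N)}$, so the $d_k$ are independent. Let $\mu$ be the law of $d_1$. By the symmetry noted after \eqref{lap}, the law of $d_k$ is proportional to $e^{a_kx}\mu(dx)$. Reweight the first $n$ rows by $\exp(-\sum_{k\leq n}a_kd_k)$ and normalize. This gives unitarily invariant laws with i.i.d.\ diagonal of law $\mu$, consistent in $n$. Lemmas \ref{ov} and \ref{diag} show that $\PP=\PP_F$ for some $F\in\mathcal F(a)$.

It remains to show that a mixture $\int\PP_G\,\varpi(dG)$ under which $d_1$ and $d_2$ are independent is trivial. Let $\mu$ be its law of $d_1$. Reweighting by $e^{-a_2d_2}$ gives $\mu\otimes\mu=\int\mu_G\otimes\mu_G\,\varpi'(dG)$, where $\varpi'$ is a probability measure equivalent to $\varpi$. So $\mu_G(B)$ has variance zero under $\varpi'$ for every Borel set $B$, and $\varpi$ is a point mass.
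\end{proof}

\section{Removing a Drift}\label{s5}

In this section, we approximate a system of size $N$ by one of fixed size whose top row is a truncation. Throughout Sections \ref{s5}--\ref{s7} we assume $\sum(1+a_k^2)^{-1}<\infty$.

Then $|a_k|\to\infty$. Let $(b_j)_{j\in J}$ be the drifts in non-increasing order, with $b_j>0$ exactly for $j\leq0$. Fix $n_0\geq\ell$ such that $a_k\neq0$ for $k>n_0$. For $n\geq n_0$ put
\[
\epsilon_n=\sum_{k>n}\frac1{a_k^2}+\sum_{k>n,\ a_k\text{ on a light side}}\frac1{|a_k|},
\]
so that $\epsilon_n\to0$.

Given $k$, let $K\geq\max(1,|a_1|,\ldots,|a_k|)$. For $U\in[-K,K]^k$ and $i\leq k$, let $m_i^N(U;\eta)$ be the mean of $d_i$ when the first $k$ drifts are replaced by $U$, with $h_N$ unchanged:
\[
m_i^N(U;\eta)=\mm_{u_i}(U,a_{k+1},\ldots,a_N;\eta)-h_N.
\]
As functions of $U$, these form the gradient of the logarithm of the Laplace transform \eqref{lap}. Constants $C$ may depend on $k$, $K$ and $a$, but never on $N$ or on the row.

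The next lemma says that a very negative drift and the lowest particle act on all these means in almost the same proportion.

\begin{lemma}\label{ratio}
Let $A=U+D+b$, where $U\in[-K,K]^k$, $b\leq-2K$ and $D$ is any multiset. For $u\in U$ let $\Lambda(U,u)=R_{ub}/M_u^-$, evaluated at $(A;y)$. For fixed $D,b,y$, any two values of $\log\Lambda$ differ by at most $8kK/|b|$.
\end{lemma}

\begin{proof}
By \eqref{A1},
\[
\Lambda=\frac{I(A+u-b;y)}{I(A+u;y+y_{\min})}\cdot\frac{I(A-u+b;y)}{I(A-u;y-y_{\min})}.
\]
Regard the first factor as a function of the $k+1$ variables $U+u$, and the second as a function of the $k-1$ variables $U-u$. In each factor, numerator and denominator differ by one copy of $b$ and one lowest entry. By Lemma \ref{ineq}(3), each logarithmic partial derivative is at most $2/|b|$ in absolute value. Each variable ranges over an interval of length $2K$.
\end{proof}

\begin{corollary}\label{harnack}
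Suppose $k<r\leq N$ and $a_r\leq-2K$. Let $\partial^-$ be the derivative in the lowest entry of $\eta$. Then
\[
0<\partial^-m_i^N(U;\eta)\leq C\,e^{|a_r|(m_1^N(\eta)-m_r^N(\eta))}\,\partial^-m_1^N(\eta).
\]
The reflected statement holds for the highest entry if $a_r\geq2K$.
\end{corollary}

\begin{proof}
By Lemma \ref{ratio} and $R\leq1$, the ratio of the two derivatives is at most $C/R_{0a_r}$. By Jensen's inequality, $R_{0a_r}=\EE e^{a_rd_1}\,\EE e^{-a_rd_r}\geq e^{a_r(m_1^N-m_r^N)}$.
\end{proof}

\begin{proposition}\label{flow}
For $N>n_0$ there are maps $\pi_N$ from rows indexed by $J_N$ to rows indexed by $J_{N-1}$ such that $\pi_n^N=\pi_{n+1}\circ\cdots\circ\pi_N$ has the following properties.
\begin{enumerate}
\item $\pi_n^N\eta=(\eta|_{J_n}\vee c)\wedge c'$ is a truncation. We may take $c=-\infty$ if the negative side is light, and $c'=\infty$ if the positive side is light.
\item $|m_1^N(\eta)-m_1^n(\pi_n^N\eta)|\leq\epsilon_n$. The difference is zero if both sides are heavy.
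\item Given $k$ and $K$, for all large $n$, all $N\geq n$, all $\eta$, all $U\in[-K,K]^k$ and $i\leq k$,
\[
|m_i^N(U;\eta)-m_i^n(U;\pi_n^N\eta)|\leq C\epsilon_n.
\]
\item Suppose that the negative side is heavy and that $\pi_n^N\eta$ is not a constant row. Then for $n\leq n'\leq N$,
\[
\eta_{q_{n'}}\leq\min\pi_n^N\eta-\sum_{n<i\leq n',\ a_i<0}\frac1{|a_i|}.
\]
The reflected statement holds if the positive side is heavy.
\end{enumerate}
\end{proposition}

\begin{proof}
We define $\pi_N$ for $a_N<0$. For $a_N>0$ we use reflection.

If the negative side is light, $\pi_N$ deletes the lowest entry. By Lemma \ref{ineq}(3), this changes $m_1$ by at most $1/|a_N|$. It changes $m_i(U;\cdot)$ by at most $3/|a_N|$ once $N>k$ and $|a_N|\geq2K$.

Let the negative side be heavy. For $b\leq a_N$ and $c\geq\min\eta$ put
\[
f(b,c)=\mm_0(A_{N-1}+b;\eta\vee c)-1/b.
\]
Let $r(c)$ be the number of entries of $\eta$ that are at most $c$. By Lemma \ref{ineq},
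\[
\partial_bf=R_{0b}/b^2>0,\qquad\partial_cf=r(c)M_0^->0,
\]
the latter away from the entries of $\eta$. Also $f\geq c$. So the equation $f(b,c(b))=f(a_N,\min\eta)$ defines a bounded, continuous, piecewise smooth function $c(b)$, which increases as $b$ decreases. Define $\pi_N\eta$ to be $\eta\vee c(-\infty)$ with its lowest entry deleted. By Lemma \ref{ineq}(3), $m_1^{N-1}(\pi_N\eta)=m_1^N(\eta)$. A composition of truncations is a truncation, so (1) and (2) hold.

For (3), let $N>k$, $|a_N|\geq2K$ and $u=u_i$. Put
\[
G(b)=\mm_u(U,a_{k+1},\ldots,a_{N-1},b;\eta\vee c(b))+\frac1{u-b}.
\]
Use primes for quantities computed with $U$ in place of $(a_1,\ldots,a_k)$. Then
\[
\frac{dG}{db}=\frac{R'_{ub}}{(u-b)^2}-\frac{R_{0b}}{b^2}\,\frac{M_u'^{\,-}}{M_0^-}
=\frac{R'_{ub}}{(u-b)^2}\left(1-\frac{(u-b)^2}{b^2}\,\frac{\Lambda(A_k,0)}{\Lambda(U,u)}\right).
\]
This is $O(|b|^{-3})$ by Lemma \ref{ratio} and $R'_{ub}\leq1$. Integrate over $(-\infty,a_N]$, and use $\frac1{u-a_N}+\frac1{a_N}=O(a_N^{-2})$. We get
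\[
|m_i^N(U;\eta)-m_i^{N-1}(U;\pi_N\eta)|\leq C/a_N^2.
\]
Summing over the steps proves (3).

For (4), Lemma \ref{ineq}(4) and (1) give $r(c)M_0^-\leq R_{0b}\,r(c)M_b^-\leq R_{0b}$. Hence $-dc/db\geq1/b^2$, and a negative step raises the minimum of the row by at least $1/|a_N|$. A positive step leaves the minimum unchanged, unless it produces a constant row. This is excluded, because constant rows stay constant. Finally, $\eta_{q_{n'}}\leq\min\pi_{n'}^N\eta$, since $\pi^N_{n'}\eta$ is a non-constant truncation.
\end{proof}

\begin{lemma}\label{tight}
For a sequence of rows $\eta(N)$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\PP^N_{\eta(N)}$ is tight.
\item[(b)] $m_i^N(\eta(N))$ is bounded for each $i$.
\item[(c)] $\pi_n^N\eta(N)$ is bounded in $N$ for each large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) implies (b) by (LC). If (c) holds, Proposition \ref{flow}(3) bounds the Laplace transforms of $(d_1,\ldots,d_k)$, and Lemma \ref{diag} gives (a).

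Assume (b) and fix $n\geq n_0$. Divide $J$ into the finite blocks on which $b_j$ is constant. Consider the blocks that meet $J_n$, together with their neighbors. Choose $k$ so that all drifts in these blocks are among $a_1,\ldots,a_k$. Fix a large $n'\geq\max(n,k)$ and put $\zeta=\pi^N_{n'}\eta(N)$. By Proposition \ref{flow}(3), $m_i^{n'}(\zeta)$ is bounded in $N$ for $i\leq k$.

Remove all drifts different from $a_i$ by Lemma \ref{ineq}(3). This shows that $m_i^{n'}(\zeta)$ is within a constant of the average of $\zeta$ over the block of $a_i$. So the averages over the chosen blocks are bounded. The entries in a block lie between the averages over its two neighbors. If a block has only one neighbor, its entries are bounded on one side and have bounded average. In both cases they are bounded, so $\zeta|_{J_n}$ is bounded.

The truncation $\pi_n^N\eta(N)$ of $\zeta|_{J_n}$ either obeys the same bounds or is a constant row. In the second case it is bounded by Proposition \ref{flow}(2).
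\end{proof}

\section{Convergence of the Centered Rows}\label{s6}

In this section, we show that a limit measure remembers the limit of the top rows. We assume throughout that $\PP^N=\PP^N_{\eta(N)}$ converges to $\PP$.

Under $\PP^N$ the sequence $m_i^n(\eta^n)$, $n=N,N-1,\ldots,i$, is a martingale. The following use of association is in the spirit of Newman \cite{Ne}.

\begin{lemma}\label{var}
For fixed $i$, large $n$ and $N\geq n$, we have $\Var m_i^n(\eta^n)\leq C\epsilon_n$ under $\PP^N$.
\end{lemma}

\begin{proof}
The functions $m_k^n$, $k\leq n$, are increasing and add up to $|y^n|$. By association, and since $|y^N|$ is fixed,
\[
\Var m_i^n\leq\Cov(m_i^n,|y^n|)=\Cov(d_i,|y^n|)=-\sum_{n<k\leq N}\Cov(d_i,d_k)\leq\sum_{k>n}\frac1{(a_i-a_k)^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{strict}
If $\PP$ is not constant, then $\Cov(d_1,d_\ell)<0$ and $s>0$.
\end{lemma}

\begin{proof}
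The covariance is non-positive by Lemma \ref{ineq}(2). Suppose that it is zero. Move the drift $a_\ell$ to position $N$, and keep the names $d_i$ for the permuted diagonal entries. For the new array, $(y^k,-d_\ell)$ is associated. By Lemma \ref{diag} we may pass to a subsequential limit. There the pair is still associated, and given $(y^k,d_\ell)$ the lower rows have their Gibbs law. By Hoeffding's formula,
\[
0=-\Cov(d_1,d_\ell)=\int_\RR\Cov\bigl(\EE[d_1\mid y^k],\mathbf 1_{d_\ell\leq t}\bigr)\,dt.
\]
The integrand is non-negative, so it vanishes for almost every $t$. Conditioning on $d_\ell\leq t$ increases $y^k$ stochastically. By Lemma \ref{order}, $y^k$ is therefore independent of $d_\ell$. As $k$ is arbitrary, $\Cov(d_i,d_\ell)=0$ for all $i\neq\ell$.

The identity $\Var d_\ell=-\sum_{i\neq\ell}\Cov(d_i,d_\ell)$ passes from $\PP^N$ to $\PP$, by Lemma \ref{ineq}(2) and dominated convergence. So $d_\ell$ is almost surely equal to a constant. By the symmetry noted after \eqref{lap}, every $d_i$ equals the same constant. Then $\PP$ is constant by Lemma \ref{diag}, a contradiction.

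Finally, $\EE e^{a_\ell(d_1-d_\ell)}=1$ by \eqref{lap}. Jensen's inequality gives $s\geq0$. Equality would force $d_1=d_\ell$, which is impossible for a negative covariance.
\end{proof}

\begin{proposition}\label{lln}
Suppose that $\eta_j(N)\to\nu_j<t<\infty$. If the negative side is light, or if $\PP$ is not constant, then $\PP(\eta^n_j>t)\to0$ as $n\to\infty$. The reflected statement also holds. In particular, if $\PP$ is not constant and $\eta(N)\to\nu$, then $\eta^n_j\to\nu_j$ in probability for every $j$.
\end{proposition}

\begin{proof}
It suffices to show that $\lim_n\limsup_N\PP^N(\eta^n_j>t)=0$.

\emph{The light case.} For $z>\max(b_j,0)$ put $\delta(z)=\sum_{a_i\leq b_j}(z-a_i)^{-1}$. This is finite and tends to $0$ as $z\to\infty$. Fix such a $z$ and fix $\theta>0$. Take $n$ so large that $|a_k|\geq2(z+\theta+|b_j|)$ for $k>n$.

Label $a_1,\ldots,a_n$ by $J_n$ in non-increasing order. Raise the drifts with label less than $j$ to a large value $T$, and raise the drift with label $j$ to $w\in[z,z+\theta]$. Call the resulting drift sets $A_n(w)$ and $A_N(w)$. Removing all drifts other than $w$ by Lemma \ref{ineq}(3) gives
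\[
\mm_w(A_n(w);y^n)\geq y^n_j-\delta(z),\qquad\mm_w(A_N(w);y^N)\leq y^N_j+\Sigma,
\]
where
\[
\Sigma=\frac n{T-z-\theta}+\sum_{n<k\leq N,\ a_k>0}\frac1{a_k-z-\theta}.
\]
Let $\EE'$ be the expectation for the drifts $A_N(z)$. The change of drifts multiplies the law of $y^n$ by a constant times $I(A_n(z);y^n)/I(A_n;y^n)$. This function is increasing, so by association
\[
\EE^Ne^{\theta y^n_j}\leq\EE'e^{\theta y^n_j}\leq e^{\theta\delta(z)}\,\EE'\frac{I(A_n(z+\theta);y^n)}{I(A_n(z);y^n)}=e^{\theta\delta(z)}\frac{I(A_N(z+\theta);y^N)}{I(A_N(z);y^N)}\leq e^{\theta(\delta(z)+y_j^N+\Sigma)}.
\]
Let $T\to\infty$ and pass to centered rows. We obtain
\[
\frac1\theta\log\EE^Ne^{\theta(\eta_j^n-\eta_j(N))}\leq\delta(z)+\sum_{k>n,\ a_k>0}\Bigl(\frac1{a_k-z-\theta}-\frac1{a_k}\Bigr)+\sum_{k>n,\ a_k<0}\frac1{|a_k|}.
\]
Apply Markov's inequality, and let $N$, $n$, $z$ and $\theta$ tend to infinity in this order.

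\emph{The heavy case.} We use monotone Gibbs resampling, as in Corwin--Hammond \cite{CH}. By continuity we may assume that $\eta(N)$ has distinct entries. Fix $\delta>0$ and a real $t_0\in(\nu_j,t)$.

First we find a particle that stays below $t_0$ in all late rows. By Lemmas \ref{var} and \ref{strict} and Doob's inequality, for large $n_1$ and all large $N$ the event
\[
m_1^k(\eta^k)\leq m+1\quad\text{and}\quad s^k(\eta^k)\geq s/2\qquad\text{for all }n_1\leq k\leq N
\]
has probability at least $1-\delta$. On this event, if $n_1$ is large enough, Proposition \ref{flow}(2),(3) shows that $\pi^k_{n_1}\eta^k$ is not constant and has minimum at most $m+2+h_{n_1}$. By Proposition \ref{flow}(4) there is $n_2$, independent of $N$, such that $j\in J_{n_2}$, $r:=q_{n_2}>j$, and on the same event
\begin{equation}\label{floor}
\eta^k_r\leq t_0\qquad\text{for all }n_2\leq k\leq N.
\end{equation}

Put $\theta=(t-t_0)/(r-j+1)$. Choose $n_3\geq n_2$ with $|a_k|\geq2/\theta$ for $k>n_3$. By tightness, choose $H>0$ such that $\eta_j^{n_3}\leq t_0+H$ with probability at least $1-\delta$.

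Condition on all entries except $\eta_i^k$ with $j\leq i<r$ and $n_3<k<N$. Suppose that \eqref{floor} and the last bound hold. By Lemma \ref{fkg}, the free entries only increase if we drop the constraints coming from label $j-1$ and replace the other boundary values by
\[
\eta^k_r=t_0,\qquad\eta_i^N=t_0+(r-i)\theta,\qquad\eta_i^{n_3}=t_0+H+(r-i)\theta\qquad(j\leq i<r).
\]
The new law can be described as follows. Run $r-j$ independent walks down from row $N$, with steps $\eta_i^{k-1}-\eta_i^k=(E_{ik}-1)/a_k$, where the $E_{ik}$ are independent standard exponentials. Condition them on their positions in row $n_3$, and on the event $\mathcal I$ that for $j\leq i<r$
\[
\eta_i^{k-1}\geq\eta_{i+1}^k+1/|a_k|\ \text{ if }a_k<0,\qquad\eta_i^k\geq\eta_{i+1}^{k-1}+1/a_k\ \text{ if }a_k>0.
\]

For an event $\mathcal E$, let $p(\mathcal E)$ be the density of the positions of the free walks in row $n_3$, restricted to $\mathcal E$ and evaluated at the prescribed point. We claim that $p(\mathcal I)\geq c>0$ for all large $N$.

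Since the negative side is heavy, there are $n_4\geq n_3+2$ and numbers $\xi_k\in[\frac12,1]$, equal to $1$ when $a_k>0$, with $\sum_{n_3<k\leq n_4}(\xi_k-1)/a_k=H$. Take $E_{ik}=\xi_k$ for $k\leq n_4$ and $E_{ik}=1$ for $k>n_4$. This trajectory reaches the prescribed point and satisfies $\mathcal I$ with margin $\theta/2$. So there is $\rho\in(0,\theta/4)$ with the following property. From any position in row $n_4$ within $\rho$ of the starting values, the remaining steps reach the prescribed point inside $\mathcal I$ with density bounded below.

The probability that all walks stay within $\rho$ of their starting values from row $N$ to row $n_4$ is also bounded below, uniformly in $N$. Indeed, Kolmogorov's inequality and $\sum_{k>n_0}a_k^{-2}<\infty$ handle all but finitely many steps. The other $E_{ik}$ are close to $1$ with positive probability. This proves the claim.

The last step of each walk has density at most $|a_{n_3+1}|$. So for $n>n_3$, Chebyshev's inequality gives $p(\eta^n_j>t)\leq|a_{n_3+1}|^{r-j}\epsilon_n/\theta^2$. Hence $\limsup_N\PP^N(\eta_j^n>t)\leq2\delta+C'\epsilon_n$, with $C'$ independent of $n$.
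\end{proof}

\section{Classification}\label{s7}

In this section, we prove Theorem \ref{t2}.

\begin{lemma}\label{approx}
Suppose that $\PP^N_{\eta(N)}\to\PP$ and $\eta(N)\to\nu$. Then there are truncations $\zeta^n$ of $\nu|_{J_n}$, of the form allowed in Proposition \ref{flow}(1), with $\PP^n_{\zeta^n}\to\PP$. If both sides are heavy, then $m_1^n(\zeta^n)=\EE d_1$.
\end{lemma}

\begin{proof}
By Lemma \ref{tight}, we may let $\zeta^n$ be a limit point of $\pi_n^N\eta(N)$. By Proposition \ref{flow}(3), the Laplace transforms of $(d_1,\ldots,d_k)$ under $\PP^n_{\zeta^n}$ converge near $0$ to the one under $\PP$. Lemma \ref{diag} finishes the proof.
\end{proof}

\begin{lemma}\label{nest}
Let $\zeta$ and $\tilde\zeta$ be truncations of the same row, with $m_1^n(\zeta)=m_1^n(\tilde\zeta)$. After exchanging them if necessary, $[\min\tilde\zeta,\max\tilde\zeta]\subset[\min\zeta,\max\zeta]$. There is then a path of truncations from $\zeta$ to $\tilde\zeta$ along which $m_1^n$ is constant. It has a parameter $\tau$ for which
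\begin{equation}\label{path}
\frac{d}{d\tau}m_i^n(U;\cdot)=\frac{\partial^-m_i^n(U;\cdot)}{\partial^-m_1^n}-\frac{\partial^+m_i^n(U;\cdot)}{\partial^+m_1^n}.
\end{equation}
Here $\partial^-$ and $\partial^+$ are the derivatives in the lowest and highest entries. Along the path each $m_i^n$ is monotone, and $ds^n/d\tau\leq-(1-R_{0a_\ell})/|a_\ell|$.
\end{lemma}

\begin{proof}
In a truncation we may take $c$ and $c'$ to be its minimum and maximum. If the two intervals were not nested, the rows would be ordered and different. This contradicts the strict monotonicity of $m_1^n$.

Raise $c$ from $\min\zeta$ to $\min\tilde\zeta$, and lower $c'$ so that $m_1^n$ stays constant. This determines $c'$ as a continuous, piecewise smooth function of $c$. Let $d\tau$ be the increase of $m_1^n$ due to $dc$, which equals the decrease due to $dc'$. Then \eqref{path} holds.

For the original drifts, Lemma \ref{ineq}(4) shows that the right side of \eqref{path} is at least $1-R_{0a_i}$ if $a_i<0$. It is at most $-(1-R_{0a_i})$ if $a_i>0$, and it is zero if $a_i=0$.
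\end{proof}

\begin{proposition}\label{uniq}
Let $\PP$ and $\tilde\PP$ be limits along two sequences of rows that converge to the same $\nu$. Then $\PP=\tilde\PP$ in each of the following cases.
\begin{enumerate}
\item No side is heavy.
\item One side is heavy, and the two measures have the same $m$.
\item Both sides are heavy, and the two measures have the same $m$ and the same $s>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\zeta^n$ and $\tilde\zeta^n$ from Lemma \ref{approx}. In case (1) both equal $\nu|_{J_n}$. In case (2) they are truncated on one side only, so they are ordered. Hence $\PP$ and $\tilde\PP$ are stochastically ordered, and Lemma \ref{order} applies to each row.

In case (3), join $\zeta^n$ and $\tilde\zeta^n$ by the path of Lemma \ref{nest}, and let $\tau_n$ be its length. By monotonicity, each $m_i^n$ is bounded on these paths uniformly in $n$, and $s^n\to s$ uniformly on them.

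We claim that $1-R_{0a_\ell}$ is bounded away from $0$ on the paths for large $n$. Otherwise we could choose rows on the paths along which it tends to $0$. By Lemma \ref{tight} a subsequence of their laws converges. The limit has $s>0$, so it is not constant, and it has $\Cov(d_1,d_\ell)=0$. This contradicts Lemma \ref{strict}.

Since $s^n(\zeta^n)-s^n(\tilde\zeta^n)\to0$, the claim and Lemma \ref{nest} give $\tau_n\to0$. By Corollary \ref{harnack}, the right side of \eqref{path} is bounded on the paths. Therefore $m_i^n(U;\zeta^n)-m_i^n(U;\tilde\zeta^n)\to0$, uniformly for $U$ in compact sets. So $(d_1,\ldots,d_k)$ has the same law under $\PP$ and $\tilde\PP$ for every $k$, and Lemma \ref{diag} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(1) Constant measures are point masses, so they are extreme. Let $\PP$ be a non-constant limit of measures $\PP^N_{\eta(N)}$. Every non-constant extreme measure is of this form. Lemma \ref{strict} gives $\Cov(d_1,d_\ell)<0$ and $s>0$.

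By Proposition \ref{lln}, any limit point $\nu$ of $\eta(N)$ in the compact space $[-\infty,\infty]^J$ is the limit in probability of $\eta^n$ under $\PP$. So $\nu$ depends only on $\PP$, and $\eta(N)\to\nu$. Proposition \ref{uniq} now shows that $(\nu,m,s)$ determines $\PP$. It also gives the uniqueness claims in (2) and (3). Together with Lemma \ref{tight}, this proves the convergence criterion.

By Lemma \ref{var}, the triple $(\eta^n,m_1^n(\eta^n),s^n(\eta^n))$ tends to $(\nu,m,s)$ in probability under $\PP$, hence almost surely along a subsequence. By Proposition \ref{uniq}, the almost sure limit of $\PP^n_{\eta^n}$ is $\PP$ itself. So $\PP$ is extreme. The criterion then gives $\eta^n\to\nu$ almost surely.

(2) Lemma \ref{approx} shows that $\nu$ is real, and that $\PP$ is constant if $\nu$ is. Conversely, let $\nu$ be real and non-increasing. The rows $\nu|_{J_N}$ satisfy Lemma \ref{tight}(c), so their laws have a limit point. Under it $\eta^n\to\nu$ in probability, by the light case of Proposition \ref{lln}. If $\nu$ is not constant, neither is this measure.

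(3) By Lemma \ref{ineq}(3), $m_1^n(\nu|_{J_n})$ does not decrease at a step with $a_n<0$, and decreases by at most $1/a_n$ at a step with $a_n>0$. So $m_*(\nu)$ exists.

Let $\PP$ be any limit along rows $\eta(N)\to\nu$. The rows $\zeta^n=\nu|_{J_n}\vee c$ of Lemma \ref{approx} are real, so $\nu_j<\infty$ for all $j$. They dominate $\nu|_{J_n}$, so $m\geq m_*(\nu)$. If $\nu\equiv-\infty$, they are constant rows, and $\PP$ is constant.

Suppose that $\nu_j=-\infty$ for some $j$. Lower by $1$ all entries of $\eta(N)$ with label at least $j$. The new rows still tend to $\nu$, and each mean changes by at most $1$. So the new laws have a limit point $\PP'$, stochastically below $\PP$. Choose $a_i<b_j$ so negative that $\sum_{a_k\geq b_j}(a_k-a_i)^{-1}<\frac14$. By Lemma \ref{ineq}(3), removing the drifts and entries with labels less than $j$ changes the mean of $d_i$ by less than $\frac14$. In the remaining system that mean drops by exactly $1$. Hence $\PP'\neq\PP$. Lemma \ref{order} gives $m>\EE'd_1\geq m_*(\nu)$.

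Conversely, let $m>m_*(\nu)$. For large $N$ choose $c_N$ such that $\eta(N)=\nu|_{J_N}\vee c_N$ has $m_1^N=m$. Then $c_N\leq m+h_N\to-\infty$, so $\eta(N)\to\nu$. The row $\pi_n^N\eta(N)$ has the form $\nu|_{J_n}\vee c$, and its value of $m_1^n$ is within $\epsilon_n$ of $m$. For large $n$ we have $m_1^n(\nu|_{J_n})<m-\epsilon_n$, which confines $c$ to a bounded set. If instead $m=m_*(\nu)$ and $\nu$ is real, take $\eta(N)=\nu|_{J_N}$. Then $\pi_n^N\eta(N)$ is bounded below by $\nu|_{J_n}$, and it is bounded above because its value of $m_1^n$ is bounded.

In both cases Lemma \ref{tight} gives a limit point with $\EE d_1=m$. Some $\nu_j$ is finite, so the reflected light case of Proposition \ref{lln} shows that $\eta^n_j$ does not tend to $-\infty$. Under a constant measure it would, since $h_n\to-\infty$. So the limit is not constant, and its invariants are $(\nu,m)$.

(4) Let $g_n$ be the supremum in the definition of $g$. Proposition \ref{flow} gives $g_n\geq g_N-C\epsilon_n$ for $N\geq n$, so the limit exists. Lemma \ref{approx} shows that $s\leq g$ is necessary.

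Let $0<s<g$. The constant row with $m_1^N=m$ is a truncation of $\nu|_{J_N}$ and has $s^N=0$. By Lemma \ref{nest} and the intermediate value theorem, for large $N$ there is a truncation $\eta(N)$ with $m_1^N=m$ and $s^N=s$. For large $n$, fix a truncation $\zeta^*$ of $\nu|_{J_n}$ with $m_1^n=m$ and $s^n>s+C\epsilon_n$. The truncation $\pi_n^N\eta(N)$ has the same $m_1^n$ and a smaller $s^n$. By Lemma \ref{nest}, its entries lie between $\min\zeta^*$ and $\max\zeta^*$.

If $\nu$ is real, then $g\leq g_n+C\epsilon_n<\infty$. For $s=g>0$, choose truncations $\eta(N)$ with $m_1^N=m$ and $s^N\to s$. The rows $\pi^N_n\eta(N)$ are truncations of a fixed real row with fixed $m_1^n$, so they are bounded.

In both cases the laws are tight, and $\pi_n^N\eta(N)$ is not constant for a fixed large $n$ and all large $N$. Proposition \ref{flow}(4) with $n'=N$ gives $\min\eta(N)\to-\infty$ and $\max\eta(N)\to\infty$. Thus $\eta(N)\to\nu$, and any limit point has invariants $(\nu,m,s)$.
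\end{proof}

\begin{remark}
Both numbers are needed in (4). Non-constant extreme measures exist, because the minor process of $\mathrm{GUE}+\diag(a)$ is not a mixture of constant ones. Given one of them, raise the lower truncation level of the rows $\zeta^n$ of Lemma \ref{approx} until $m_1^n=m'$. For $m'\in[m,m+1]$, Corollary \ref{harnack} shows that $s^n$ changes by $O(m'-m)$. So $g(\nu,m')\geq s/2$ for $m'$ slightly above $m$. The set of pairs $(m,s)$ that occur with this $\nu$ therefore has non-empty interior.
\end{remark}

\section{Convergence of Perfect Matchings}\label{s8}

In this section, we return to rail yard graphs.

\begin{proof}[Proof of Theorem \ref{t3}]
Fix $k$ and let $N$ be large. Given $\lambda^k$ and everything to its left, $\lambda^1,\ldots,\lambda^{k-1}$ is an integer interlacing array with weight $\prod_{i\leq k}(x_i/x_1)^{D_i}$, where $D_i=|\lambda^i|-|\lambda^{i-1}|$. Suppose that the rescaled row $\lambda^k$ tends to $y$. Then the rescaled array tends to $\PP_{A_k,y}$. If $y$ has distinct entries, this is convergence of Riemann sums. Ties are handled by a small perturbation of the top row, since both the discrete and the continuous laws are monotone in that row and commute with translations. Hence $\PP$ is Gibbs.

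Now assume that the series diverges. By \eqref{Z}, the generating function of $(D_1,D_2)$ is a ratio of Schur polynomials, times a product of one-variable probability generating functions. So $(D_1,D_2)$ has the law of $(D_1'+X_1,D_2'+X_2)$. Here $X_1$, $X_2$ and the pair $(D_1',D_2')$ are independent, and $D_1',D_2'$ are two increments of a weighted integer array with top row $\lambda$. By the symmetry of $s_\lambda$ we may take them to be the first and the last increment. The FKG inequality then shows that increasing functions of $D_1'$ and of $D_2'$ are non-positively correlated. This property survives the addition of $X_1,X_2$ and weak limits. Thus
\begin{equation}\label{nqd}
\PP(d_1>t,\ d_2>t')\leq\PP(d_1>t)\,\PP(d_2>t')\qquad(t,t'\in\RR).
\end{equation}

By Theorem \ref{t1}, $\PP=\int\PP_F\,\varpi(dF)$. If $a_2=0$, then \eqref{nqd} with $t=t'$ says that $\mu_F((t,\infty))$ has variance zero under $\varpi$. So $\varpi$ is a point mass.

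If $a_2\neq0$, the functions $e^{a_2d_1}$ and $e^{-a_2d_2}$ are strictly monotone in opposite directions. By \eqref{nqd} and the Cauchy--Schwarz inequality,
\[
1=\EE e^{a_2(d_1-d_2)}\geq\EE e^{a_2d_1}\,\EE e^{-a_2d_2}=\int F(a_2)\,d\varpi\int\frac{d\varpi}{F(a_2)}\geq1.
\]
By Hoeffding's formula, equality forces $d_1$ and $d_2$ to be independent \cite{Le}. The last step in the proof of Theorem \ref{t1} shows that $\varpi$ is a point mass. Since $F$ is the Laplace transform of $y^1$, the law of $y^1$ determines $\PP$.

For the converse, write an extreme measure as $\lim\PP_{A_N,y(N)}$. Take $N$ columns of type $(\mathrm L,-)$ with weights $x_k=e^{a_k/\sigma_N}$. Take the left boundary $\lambda_j=c_N+\lfloor\sigma_Ny_j(N)\rfloor$, where the integer $c_N$ makes all parts non-negative. If $\sigma_N$ grows fast enough, the first paragraph shows that the rescaled arrays have the required limit.
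\end{proof}

\appendix
\section{Three Formulas for the HCIZ Integral}\label{sA}

The identities below are classical Pl\"ucker relations; see \cite{ZJ} for their place in the Toda hierarchy. We include a proof.

\begin{proposition}
In the notation of Section \ref{s3}, and with $A=B+u+v$ in the last two formulas,
\begin{gather}
M_{u,j}=\frac{I(A+u;y+y_j)\,I(A-u;y-y_j)}{I(A;y)^2},\label{A1}\\
(u-v)^2\,\partial_v\mm_u=R_{uv}-1,\label{A2}\\
(v-u)(v-z)\,\frac{\mm_v(A;y)-\mm_v(B+v+z;y)}{z-u}=1-\frac{I(B+v+v;y)\,I(B+u+z;y)}{I(A;y)\,I(B+v+z;y)}.\label{A3}
\end{gather}
\end{proposition}

\begin{proof}
By continuity we may assume that $A+z$ and $y$ have distinct entries.

Let $\Theta=\det[e^{a_iy_j}]$. Border this matrix by the $u$-derivative of the row of $u$ and the $y_j$-derivative of the $j$th column. By the Desnanot--Jacobi identity, $\Theta\,\partial_u\partial_{y_j}\Theta-\partial_u\Theta\,\partial_{y_j}\Theta$ is the product of the bordered determinant and the cofactor of $e^{uy_j}$. Dividing by $\Theta^2$ gives \eqref{A1}, because the Vandermonde factors cancel.

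As a function of the rows of $u$ and $v$, $\Theta$ is an alternating bilinear form on the two-dimensional quotient by the span of the other rows. Hence there are functions $\phi$ and $\psi$ with
\[
Q(u,v):=(u-v)I(B+u+v;y)=\phi(u)\psi(v)-\psi(u)\phi(v).
\]
Put $W=\phi'\psi-\phi\psi'$, so that $W(u)=I(B+u+u;y)$. Direct expansion gives
\[
\partial_u\partial_v\log|Q(u,v)|=\frac{W(u)W(v)}{Q(u,v)^2},\qquad\partial_v\log\Bigl|\frac{Q(v,u)}{Q(v,z)}\Bigr|=\frac{W(v)Q(u,z)}{Q(v,u)Q(v,z)}.
\]
Subtracting the contributions of the linear factors in $Q$ yields \eqref{A2} and \eqref{A3}.
\end{proof}

\end{document}
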